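# Sharp Bounds for Stability of Polygonal Representations of Convex Contours with Small Exterior Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under small vertex noise, the variance of the measure of informativeness by length of a polygonal representation $A$ is proportional, to first order, to a coefficient $C_2(A)$ found by Lepskiy. We determine how small this coefficient can be made with $k$ vertices, for large $k$ and convex contours whose exterior angles are $o(1/k)$. Asymptotically, the minimum lies between $\pi^2/k$ and $\frac98\pi^2/k$. If the ratio of side lengths of the contour is bounded, it is at most $\frac{25}{24}\pi^2/k$. All three constants are sharp. The proofs rest on inscribed polygons with nearly equal angles.

**Keywords:** Polygonal representation, Stochastic monotone measure, Inscribed polygon.

## 1 Introduction

Let $X$ be a closed contour given by finitely many points, and let a subset $A$ of $k$ points represent it. The ratio of lengths $\mu(A)=L(A)/L(X)$ is the measure of informativeness by length [3]. Noise makes this ratio random, and a representation is stable if the variance is small. After treating additive measures [5], Lepskiy [6] found the coefficient $C_2(A)$ in the leading term of this variance and posed the problem of computing

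$$V_k(X)=\min_{A\subseteq X,\ |A|=k}C_2(A).$$

He worked out the case of three vertices of a regular hexagon, where the regular triangle is best. No general bound on $V_k(X)$ is given there, and we know of none elsewhere.

For informativeness itself the worst convex curve is the circle, by the theorems of Sas [8] for area and Schneider [9] for length. For the aperture angle the worst case is the regular $(k+1)$-gon [1]. These criteria assign an error to each chord separately, whereas $C_2$ depends on angles between consecutive chords. The same difference separates our problem from that of cutting a sequence into blocks with nearly equal sums [2]. Inscribed polygons of special shapes are surveyed in [7].

In this article we consider convex contours whose largest exterior angle $\delta$ is small. As $k\to\infty$ and $k\delta\to0$, we prove

$$1-o(1)\le \frac{k\,V_k(X)}{\pi^2}\le\begin{cases}\frac{25}{24}+o(1)&\text{if the ratio of side lengths is bounded,}\\[2pt] \frac98+o(1)&\text{for arbitrary side lengths.}\end{cases}$$

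A finely and uniformly sampled circle attains the left-hand side, so for stability it is the best case. For each large $k$ we construct contours on which no representation beats the respective right-hand side, up to $o(1)$.

## 2 Measure of Informativeness by Length and Exterior Angles

A *convex contour* is the vertex set $X=\{x_1,\dots,x_n\}$ of a convex polygon with nonzero exterior angles, numbered counterclockwise and periodically. Let $\delta$ be its largest exterior angle, and let $\rho=l_{\max}/l_{\min}$ be the ratio of its longest side to its shortest. Throughout, $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

Let $2\mathbf u_x$ and $2\mathbf v_x$ be the gradients of $L(A)$ and $L(X)$ with respect to the point $x$. Add independent $N(0,\sigma^2)$ noise to all coordinates. The linear part of the resulting change of $\mu(A)$ has variance $4C_2(A)\sigma^2/L^2(X)$, where

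$$C_2(A)=\sum_{x\in X}|\mathbf u_x-\mu(A)\mathbf v_x|^2. \tag{1}$$

If $A$ has exterior angle $\theta$ at $x$, then $\mathbf u_x$ points along the outward bisector and has length $\sin(\theta/2)$. The same holds for $\mathbf v_x$ and $X$, and $\mathbf u_x=0$ for $x\notin A$. Expanding (1) gives the formula for $C_2$ in [6, Theorem 2].

For a polygon $A$ with exterior angles $\theta_j$, put $G(A)=\frac14\sum_j\theta_j^2$.

**Lemma 1.** *Let $X$ be a convex contour, $A\subseteq X$ and $|A|\ge3$. Then $C_2(A)\le G(A)+5\delta$. If $G(A)\ge\gamma>0$, then $C_2(A)\ge\gamma-3\gamma^2-5\delta$.*

*Proof.* Put $F=\sum\sin^2(\theta_j/2)=\sum|\mathbf u_x|^2$. We have $|\mathbf v_x|\le\delta/2$, $\sum|\mathbf u_x|\le\pi$, $\sum|\mathbf v_x|\le\pi$ and $\mu(A)\le1$. Hence $|C_2(A)-F|\le\frac32\pi\delta\le5\delta$.

On $[0,\pi/2]$ we have $0\le y^2-\sin^2y\le y^4/3$ and $y\le\frac\pi2\sin y$. Therefore $F\le G(A)\le F+3F^2$. This gives the first claim. If $G(A)\ge\gamma$, then either $F\ge\gamma$ or $F\ge\gamma-3F^2\ge\gamma-3\gamma^2$, which gives the second. ∎

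We shall work with chords of both contours and ovals. An *oval* is a strictly convex closed $C^1$ curve. Directions are real numbers and are not reduced modulo $2\pi$.

a) For a contour, let $f_i$ be the direction of the side $\mathbf l_i=x_i-x_{i-1}$, with $0<f_{i+1}-f_i\le\delta$ and $f_{i+n}=f_i+2\pi$. A *chord* is a pair of integers $(s,t)$ with $s<t<s+n$. Its *direction* $m(s,t)$ is the argument of $x_t-x_s$ in $[f_{s+1},f_{s+1}+\pi)$, and its *span* is $f_t-f_{s+1}$. By convexity, $f_{s+1}\le m(s,t)\le f_t$, and $m$ increases in each argument.

b) For an oval, let $z(t)$ be the point with tangent direction $t$. A *chord* is a pair of reals $(s,t)$ with $s\le t<s+2\pi$, and its *span* is $t-s$. For $s<t$ its *direction* $m(s,t)$ is the argument of $z(t)-z(s)$ in $(s,s+\pi)$, and then $s<m(s,t)<t$. We allow chords of length zero and put $m(t,t)=t$. The function $m$ is continuous and increases in each argument. If $0\le\psi-s<\pi$, exactly one chord of direction $\psi$ starts at $s$, and its end depends continuously on $(s,\psi)$. If $0\le t-\psi<\pi$, exactly one chord of direction $\psi$ ends at $t$.

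A *chain* is a sequence of chords $(t_{j-1},t_j)$. We write $\phi_j=m(t_{j-1},t_j)$ and call $\theta_j=\phi_{j+1}-\phi_j\ge0$ the *turn* at $t_j$. A chain is *closed* if it goes around exactly once. We then extend it periodically, so that it also has a turn at $t_0$, and its turns over one period sum to $2\pi$. We put $G=\frac14\sum\theta_j^2$ as before. On a contour, closed chains with $k$ chords are the representations with $k$ vertices, and turns are their exterior angles.

The above bounds on $m$ give, for a closed chain,

$$\operatorname{span}(t_{j-1},t_j)\le\theta_{j-1}+\theta_j,\qquad \theta_j\le\operatorname{span}(t_{j-1},t_j)+\operatorname{span}(t_j,t_{j+1})+\delta. \tag{2}$$

Here and below $\delta=0$ for an oval.

## 3 Inscribed Polygons with Nearly Equal Angles

By Lemma 1, a stable representation should have nearly equal turns. We cannot simply turn by a fixed angle at each vertex, because the next direction may point out of the curve. The following two propositions give ranges of turns that always suffice.

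**Proposition 1.** *Let $0<a\le1$ and $t\ge0$. Every oval has a chain from $0$ to $t$ whose turns lie in $[a,\frac32a]$, whose first direction is at most $a$, and whose last direction is at least $t-a$.*

*Proof.* Measure angles in units of $a/2$, so that the permitted turns form the interval $[2,3]$. We use three terms.

- A chord is *reachable* if it is the last chord of a chain from $0$ with permitted turns and first direction at most $2$.
- A point $t$ is *good* if a reachable chord of direction at least $t-2$ ends at $t$.
- A point $x$ is *free* if all chords that start at $x$ and have direction in $[x,x+2]$ are reachable.

The point $0$ is free, and we must show that every $t\ge0$ is good. It suffices to prove the following for each free $x$: either all $t\ge x$ are good, or there is a free $w\ge x+3$ such that all points of $[x,w]$ are good. Shift the notation so that $x=0$.

We define a chord $c(\psi)=(b(\psi),e(\psi))$ of each direction $\psi\ge0$. Put $e(\psi)=0$ for $-2\le\psi\le0$, and let $c(\psi)$ start at

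$$b(\psi)=\min\{e(\psi-2),\psi\}.$$

Inductively $e(\psi)\ge\psi$ and $\psi-2\le b(\psi)\le\psi$. So the chords exist and $e$ is continuous.

Consider the open set

$$B=\{\psi\ge0:\ e(\psi-2)>\psi\}\subset(2,\infty).$$

For $\psi\in B$ we have $c(\psi)=(\psi,\psi)$. If $(v,w)$ is a component of $B$, then $e(v-2)=v$, and hence $e(v)=v$. Thus $v+2$ is not in the closure of $B$. It follows that $w<v+2$ and $e(w-2)=w$.

From now on, $(v,w)$ is the first component of length greater than $1$. If there is none, put $v=\infty$.

*Step 1: $c(\psi)$ is reachable for $0\le\psi\le v+1$.* For $\psi\le2$ this holds because $0$ is free. For $\psi>2$ it suffices, by induction, to find $\psi'\ge0$ in $[\psi-3,\psi-2]$ with $e(\psi')=b(\psi)$.

If $\psi\notin B$, take $\psi'=\psi-2$. If $\psi\in B$, the left end $v'$ of its component satisfies $v'\ge\psi-1$ and $v'\ge2$. Since

$$e(v'-2)=v'<\psi<e(\psi-2),$$

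there is $\psi'\in[v'-2,\psi-2]$ with $e(\psi')=\psi=b(\psi)$.

*Step 2: every $t$ with $0\le t\le v+1$ is good.* If $t\in B$, use $c(t)$. Otherwise $e(\max\{t-2,0\})\le t\le e(t)$. Then some $c(\psi)$ with $\max\{t-2,0\}\le\psi\le t$ ends at $t$.

If $v=\infty$, we are done. Assume $v<\infty$.

*Step 3: for $t\in[v+1,w]$, the chord $(s,t)$ of direction $t-1$ is reachable.* Both $t-1$ and $t$ lie in $[v,w]$, so

$$e(t-3)\ge t-1>s,\qquad e(t-2)\ge t.$$

The second inequality shows that $t-2\notin B$, and so $b(t-2)=e(t-4)$. The chord $c(t-2)$ ends no earlier than $(s,t)$ and has a smaller direction. By monotonicity of $m$ it starts earlier. Hence

$$e(\max\{t-4,0\})=e(t-4)<s<e(t-3).$$

Thus $e(\psi')=s$ for some $\psi'\ge0$ in $[t-4,t-3]$. As $\psi'\le w-3<v$, the chord $c(\psi')$ is reachable by Step 1. The turn from it to $(s,t)$ lies in $[2,3]$, which proves Step 3.

All points of $[0,w]$ are therefore good. Two reachable chords end at $w$. One has direction $w-1$, by Step 3. The other is $c(w-2)$, by Step 1. Permitted turns from these give all directions in $[w+1,w+2]$ and $[w,w+1]$, respectively. So $w$ is free, and $w>v+1\ge3$. ∎

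A side of a contour cannot be subdivided, so continuity is not available there. Instead we always take the shortest admissible last chord, as in the folklore algorithm for cutting a sequence into blocks with increasing sums.

**Proposition 2.** *Let $0<a\le1$. Every convex contour has a chain from $0$ to $n$ whose turns lie in $[a,2a+\delta]$, whose first direction is at most $f_1+a$, and whose last direction is at least $f_n-a$.*

*Proof.* Put $\psi(0)=f_1-a$. For $t=1,\dots,n$, let $s(t)$ be the largest $s\ge0$ such that $(s,t)$ is a chord and $m(s,t)\ge\psi(s)+a$. Put $\psi(t)=m(s(t),t)$. We show by induction that $s(t)$ exists and

$$f_t-a\le\psi(t)\le f_t. \tag{3}$$

If $f_t\ge\psi(t-1)+a$, then $s(t)=t-1$ and $\psi(t)=f_t$. This covers $t=1$.

Otherwise put $s=s(t-1)$. The pair $(s,t)$ is a chord, since $(s,t)=(0,n)$ would give $\psi(t-1)=f_t-\pi$, which belongs to the first case. Also $m(s,t)\ge m(s,t-1)\ge\psi(s)+a$. Hence $s(t)$ exists and $s(t)\ge s$. Therefore $\psi(t)\ge\psi(t-1)>f_t-a$, and (3) follows.

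Next, for $s=s(t)$ we have

$$\psi(t)\le f_{s+1}+a. \tag{4}$$

This is clear if $s=t-1$. Otherwise the maximality of $s$ gives $\psi(t)\le m(s+1,t)<\psi(s+1)+a\le f_{s+1}+a$.

Take the chain with vertices $n,s(n),s(s(n)),\dots,0$ in increasing order. Its turn at a vertex $s=s(t)\ge1$ is $\psi(t)-\psi(s)$. This is at least $a$ by definition, and at most $2a+\delta$ by (3) and (4). The bounds on the first and last directions are (4) and (3). ∎

We now close the chain and prescribe its number of chords.

**Corollary 1.** *Consider an oval and put $\bar a=\frac32a$, or a convex contour with $k\delta\le\frac18$ and put $\bar a=2a+\delta$. For some $a\in[1/k,4\pi/k]$ there is a closed chain with exactly $k$ chords whose spans and turns are $O(1/k)$, with all but at most three turns in $[a,\bar a]$. It satisfies*

$$G\le\frac{(a+\bar a)^2}{4a\bar a}\cdot\frac{\pi^2}{k}+O(k^{-2}). \tag{5}$$

*Proof.* Call a closed chain with $t_0=0$ *admissible for $a$* if its turn at $t_0$ is at most $3a$ and its other turns lie in $[a,\bar a]$. On the interval $I=[1/k,4\pi/k]$ we have $\delta\le a\le1$. So Propositions 1 and 2 provide an admissible chain for every $a\in I$.

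An admissible chain has turns at most $3a$ and spans at most $6a$. Its number $N$ of chords satisfies

$$\frac{2\pi}{3a}\le N\le\frac{2\pi}{a}+1.$$

By compactness, the set of $a\in I$ having an admissible chain with $N\le k$ is closed. The same holds for $N\ge k$. These two sets cover $I$, and each contains an endpoint, so they meet. Thus some $a$ has two admissible chains, $P=(t_0,\dots,t_N)$ and $P'=(t'_0,\dots,t'_{N'})$, with $N\le k\le N'$.

Merge the inner vertices of $P$ and $P'$ into one ordered list, putting those of $P'$ first in case of a tie. Cut the list at some place. Keep the two endpoints, the vertices of $P$ before the cut, and the vertices of $P'$ after it. We obtain a sequence

$$t_0,\dots,t_i,\ t'_j,\dots,t'_{N'}\qquad\text{with}\quad t_i\le t'_j,\quad t'_{j-1}\le t_{i+1}.$$

On a contour, the rule for ties gives $t_i<t'_j$. The pair $(t_i,t'_j)$ is a chord of span at most $12a+\delta$. So the sequence is a closed chain, and by (2) its turns are $O(a)$. Only the turns at $t_0$, $t_i$ and $t'_j$ can lie outside $[a,\bar a]$. As the cut moves through the list, the number of chords passes from $N'$ to $N$ in steps of $\pm1$. At some place it equals $k$.

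For (5) we use the standard proof of Kantorovich's inequality [4]. We have $\sum(\theta_j-a)(\theta_j-\bar a)\le O(k^{-2})$. Therefore

$$\sum\theta_j^2\le2\pi(a+\bar a)-ka\bar a+O(k^{-2})\le\frac{\pi^2(a+\bar a)^2}{ka\bar a}+O(k^{-2}).\qquad∎$$

## 4 The Most Stable Representation of Fixed Cardinality

### 4.1 Bounds for All Contours with Small Exterior Angles

**Theorem 1.** *Let $k\ge k_0$, and let $X$ be a convex contour with $k\delta\le\frac18$. Then*

$$V_k(X)\ge\frac{\pi^2}{k}-O(k^{-2}+\delta), \tag{6}$$

$$V_k(X)\le\frac98\cdot\frac{\pi^2}{k}+O(k^{-2}+\delta), \tag{7}$$

$$V_k(X)\le\frac{25}{24}\cdot\frac{\pi^2}{k}+O(k^{-2}+\rho\delta). \tag{8}$$

*Each upper bound is achieved by a representation with $\mu(A)\ge1-O(k^{-2})$.*

*Proof.* The Cauchy–Schwarz inequality gives $G(A)\ge\pi^2/k$ whenever $|A|=k$, so (6) follows from Lemma 1.

For (7), apply Corollary 1 to $X$. Here $\bar a/a=2+O(k\delta)$, so the first factor in (5) is $\frac98+O(k\delta)$. Now use Lemma 1.

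For (8) we smooth the contour, apply Corollary 1 to the resulting oval, and round the vertices back to $X$.

*Smoothing.* Let $y(r)$, $r\in\mathbb R$, be a curve whose derivative equals $\mathbf l_i$ at $r=i$ and is linear between integers. It has period $n$, since $\sum_{i=1}^n\mathbf l_i=0$. Its tangent direction $\tau(r)$ is continuous and strictly increasing, with $\tau(i)=f_i$. So it is an oval. For $r\le r'$ we have $\tau(r')-\tau(r)\le(r'-r+2)\delta$ and

$$y(r')-y(r)=\sum_iw_i\mathbf l_i,\qquad w_i=\int_r^{r'}\max\{1-|\xi-i|,0\}\,d\xi\in[0,1]. \tag{9}$$

Corollary 1 gives a closed chain $t_j=\tau(r_j)$ on this oval, with $r_{j+k}=r_j+n$ and $G\le\frac{25}{24}\pi^2/k+O(k^{-2})$.

*Rounding.* One of any four consecutive turns is at least $1/k$. Hence

$$8\delta\le1/k\le\phi_{j+5}-\phi_{j+1}\le t_{j+5}-t_j\le(r_{j+5}-r_j+2)\delta.$$

So $r_{j+5}\ge r_j+5$, and $r_{j-l}\le r_j-l+4$ for all integers $l\ge0$. Put

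$$i_j=\max_{l\ge0}\big(\lceil r_{j-l}\rceil+l\big).$$

Then $r_j\le i_j\le r_j+5$, $i_{j+1}>i_j$ and $i_{j+k}=i_j+n$. Thus $A=\{x_{i_1},\dots,x_{i_k}\}$ has exactly $k$ points.

*Comparison of directions.* Fix $j$, and write $s=i_{j-1}$ and $t=i_j$. The $j$-th chord on the oval and the $j$-th chord of $A$ both have directions in $J=[f_{s-5},f_t]$. The length of $J$ satisfies

$$|J|\le(t-s+5)\delta,\qquad |J|\le t_j-t_{j-1}+10\delta=O(1/k).$$

In particular $|J|\le1$. If $t-s\le12$, the two directions differ by $O(\delta)$.

Let $t-s>12$. In the expansion (9) of $y(r_j)-y(r_{j-1})$, we have $w_i=1$ for $s+1\le i\le t-6$, and $w_i=0$ outside $[s-5,t]$. This expansion differs from $x_t-x_s=\sum_{s<i\le t}\mathbf l_i$ in at most 12 coefficients, each by at most $1$. So the component of the oval chord across $x_t-x_s$ is at most $12\,l_{\max}|J|$ in absolute value. Its component along $x_t-x_s$ is at least $(t-s-6)\,l_{\min}\cos1$. The two directions therefore differ by $O(\rho\delta)$.

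Consequently, rounding changes each turn by $O(\rho\delta)$. The spans of $A$ are $O(1/k)$ by the bound on $|J|$, and so are its turns by (2). Hence $G$ changes by $O(\rho\delta)$, and Lemma 1 gives (8).

Finally, a chord of span $\omega<\pi/2$ is at least $\cos\omega$ times as long as the part of the contour that it replaces. In both constructions the spans are $O(1/k)$, so $\mu(A)\ge1-O(k^{-2})$. ∎

The constant in (6) is sharp. If $X$ is a regular $n$-gon and $k$ divides $n$, then the regular $k$-gon gives $V_k(X)\le\pi^2/k+5\delta$.

### 4.2 Contours on Which the Upper Bounds Are Attained

Our examples have long straight parts in equally spaced directions. A representation that uses enough chords on both sides of such a part must also run along it. The next lemma computes the cost of this restriction.

**Lemma 2.** *Let $h\in\{1,2\}$ and $d=2\pi/q$, where $q\ge3$ is an integer. Let $(\phi_j)$ be a nondecreasing sequence with $\phi_{j+k}=\phi_j+2\pi$, and let $\Phi$ be its set of values. Call an interval $(id,(i+1)d)$ rich if it contains at least $h$ points of $\Phi$. Suppose that the common endpoint of any two adjacent rich intervals belongs to $\Phi$. Then the numbers $\theta_j=\phi_{j+1}-\phi_j$ satisfy*

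$$\sum_{j=1}^k\theta_j^2\ge\frac{2\pi(2h+1)d-kd^2}{h(h+1)}.$$

*Proof.* Choose the unit of angle so that $d=h(h+1)$. The claim becomes $\sum g(\theta_j)\ge0$, where $g(\theta)=(\theta-h)(\theta-h-1)$. We call $g(\theta)$ the cost of a gap of length $\theta$, and use the tangent lines

$$g(\theta)\ge\theta-(h+1),\qquad g(\theta)\ge h-\theta. \tag{10}$$

Since $g(0)>0$, we may discard repeated values. So we consider the gaps of the finite set $\Phi$ on a circle of length $qd$.

If no interval is rich, there are at most $qh$ gaps. By the first inequality in (10), their cost is at least $qd-(h+1)qh=0$.

Otherwise, define the *core* of a rich interval as the segment from the first to the last point of $\Phi$ in its closure. The two remaining parts, possibly of length zero, are its *margins*. Suppose the margins have total length $u$ and the core consists of $N$ gaps. If $N\le h$, these gaps cost at least $d-u-(h+1)N\ge-u$. If $N\ge h+1$, they cost at least $hN-(d-u)\ge0$. In both cases the core costs at least $-u$.

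Now consider the arc from one core to the next in cyclic order. It consists of two margins, of total length $u'$, and of $r$ intervals that are not rich. If $r=0$, the hypothesis shows that the two cores touch, so $u'=0$. If $r\ge1$, the interior of the arc contains at most $r(h-1)+(r-1)$ points of $\Phi$. The arc then has at most $rh$ gaps, and they cost at least $rd+u'-(h+1)rh=u'$.

In the sum of these estimates every margin occurs once with each sign. So the total cost is nonnegative. ∎

**Theorem 2.** *Let $k\ge k_0$ and $\delta_0>0$.*

*a) There is a convex contour $X$ with equal sides and $\delta\le\delta_0$ such that*

$$V_k(X)\ge\frac{25}{24}\cdot\frac{\pi^2}{k}-O(k^{-2}).$$

*b) There is a convex contour $X$ with equal angles and $\delta\le\delta_0$ such that*

$$V_k(X)\ge\frac98\cdot\frac{\pi^2}{k}-O(k^{-2}).$$

*Proof.* We may assume $\delta_0\le k^{-2}$. Put $h=2$ in case a) and $h=1$ in case b). Choose an even $q$ with $|q-2k/(2h+1)|\le1$. Then $d=2\pi/q=(2h+1)\pi/k+O(k^{-2})$, and

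$$\gamma:=\frac{2\pi(2h+1)d-kd^2}{4h(h+1)}=\frac{(2h+1)^2}{4h(h+1)}\cdot\frac{\pi^2}{k}-O(k^{-3}).$$

The coefficient of $\pi^2/k$ is $\frac{25}{24}$ for $h=2$ and $\frac98$ for $h=1$.

In each case we construct contours $X_\nu$ of the required kind with $\delta\le\delta_0$. Let $A_\nu$ minimize $G$ among the $k$-point subsets of $X_\nu$. By Lemma 1 it suffices to prove $\limsup G(A_\nu)\ge\gamma$.

Suppose this fails. Pass to a subsequence along which the vertices and the chord directions of $A_\nu$ converge. Denote the limit directions by $\phi_j$ and their set by $\Phi$. We verify the hypothesis of Lemma 2, which gives the contradiction $\lim G(A_\nu)\ge\gamma$. In each verification we rotate the plane so that the common endpoint under consideration is $0$.

a) Let $Q$ be a regular $q$-gon whose sides have directions $id$. Approximate its boundary by smooth ovals of positive curvature. Such an oval has inscribed equilateral $n$-gons for all large $n$: lay off $n$ successive chords of a small length $l$, and choose $l$ by continuity so that they close after one circuit. As $n\to\infty$, these polygons tend to the oval and their exterior angles tend to zero. We can thus choose equilateral contours $X_\nu$ with $\delta\le\delta_0$ whose polygons converge to $Q$ in the Hausdorff metric.

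Let $p_j$ be the limit of the vertex between chords $j$ and $j+1$. A side of $X_\nu$ at this vertex has direction between those of the two chords. Hence $Q$ has a supporting line at $p_j$ with direction in $[\phi_j,\phi_{j+1}]$.

Suppose that $(-d,0)$ and $(0,d)$ are rich and that $0\notin\Phi$. After renumbering,

$$-d<\phi_{-1}\le\phi_0<0<\phi_1\le\phi_2<d.$$

Then $p_{-1}$ and $p_1$ are the two ends of the side of $Q$ with direction $0$. This side is horizontal, and $Q$ lies above it. The vector $p_0-p_{-1}$ is zero or has direction $\phi_0<0$. Since $p_0\in Q$, it is zero. Likewise $p_1-p_0$ is zero or has direction $\phi_1>0$, so it is zero too. Thus $p_{-1}=p_1$, which is false. The hypothesis of Lemma 2 holds.

b) Fix a multiple $n$ of $q$ with $2\pi/n\le\delta_0$. Let the sides of $X_\nu$ have directions $f_i=2\pi i/n$ and lengths

$$|\mathbf l_i|=\begin{cases}1&\text{if $f_i$ is an even multiple of $d$,}\\ \nu^{-1}&\text{if $f_i$ is an odd multiple of $d$,}\\ \nu^{-2}&\text{otherwise.}\end{cases}$$

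These vectors are permuted by the rotation through $2d$. So their sum is zero, and they form a convex contour with equal angles. Passing to a further subsequence, we may assume that all $A_\nu$ have the same index set. Since $G(A_\nu)=O(1/k)$, all spans are $O(k^{-1/2})$ by (2), and hence less than $1$.

Suppose a chord covers a side of length $1$ or $\nu^{-1}$. Then its limit direction is a multiple of $d$. Indeed, if the unit sides that it covers have directions $2id,\dots,2i'd$, its direction tends to $(i+i')d$. If it covers no unit side, it covers exactly one side of length $\nu^{-1}$, and its direction tends to the direction of that side.

Suppose that $(-d,0)$ and $(0,d)$ both meet $\Phi$, and let chord $j$ cover the side of direction $0$. Then $\phi_j$ is a multiple of $d$. Earlier chords have limit directions at most $\min\{0,\phi_j\}$, and later chords have limit directions at least $\max\{0,\phi_j\}$. So $\phi_j\ge d$ would leave $(0,d)$ empty, and $\phi_j\le-d$ would leave $(-d,0)$ empty. Therefore $\phi_j=0$, and the hypothesis of Lemma 2 holds. ∎

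It follows that the factors $\frac32$ and $2$ in Propositions 1 and 2 are also the least possible. With a smaller factor, the proofs of Corollary 1 and Theorem 1 would give a smaller constant in (8) or (7), contrary to Theorem 2.

**Example 1.** Let $k=5p$ and $d=\pi/p$. Round the corners of a regular $2p$-gon by very small circular arcs. On half of the arcs, choose the points at fractions $\frac14,\frac34$ of the arc. On the other half, choose the points at fractions $\frac16,\frac12,\frac56$. As the radius tends to zero, $2p$ turns of the resulting $k$-gon tend to $d/2$ and $3p$ turns tend to $d/3$. Hence

$$G\to\frac14\left(2p\,\frac{d^2}{4}+3p\,\frac{d^2}{9}\right)=\frac{25}{24}\cdot\frac{\pi^2}{k}.$$

This is the value $\gamma$ in the proof of Theorem 2a). So on fine samplings of this curve, a representation with two different angles in the ratio $3:2$ is asymptotically the most stable.

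## 5 Summary and Conclusions

We have found the asymptotic range of the least variance coefficient $V_k(X)$ for convex contours with $k\to\infty$ and $k\delta\to0$. The best case is $\pi^2/k$. The worst case is $\frac{25}{24}\pi^2/k$ when the ratio of side lengths is bounded, and $\frac98\pi^2/k$ without this restriction. These worst-case values can be reached with a loss of informativeness $O(k^{-2})$, and no method of choosing vertices can guarantee smaller constants.

The extremal contours depend on $k$, and the bounds concern the leading term of the variance as $\sigma\to0$ on a fixed contour. We have not determined the worst case for contours with exterior angles of order $1/k$ or larger, or for nonconvex contours.
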